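# A Short Proof of the Performance Bound of the Aggregating Strategy for Online Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an auctioneer who sells copies of one item to bidders arriving in sequence. Harada, Takimoto, and Maruoka applied Vovk's Aggregating Strategy to this problem and expressed its performance constant exactly through a Kullback–Leibler divergence. We give a short, complete proof of their theorem for all price levels and all values of the parameter. The two distributions in the divergence are equal-revenue distributions, one for the prices and one for the exponentiated prices. One elementary lemma, applied to each, reduces the theorem to the inequality $\ln u\le u-1$ and the monotonicity of $(\sinh u)/u$.

## 1 Introduction

In the online auction problem of Bar-Yossef, Hildrum, and Wu [1], a seller with unlimited supply must choose a price for each bidder before seeing the bid. We assume that the bids lie in a known range $[l,h]$ with $l>0$.

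**Definition 1 (Online Auction $A$).** *In each round $t=1,\dots,T$:*

1. *$A$ draws a price $\pi_t$ from a distribution determined by the earlier bids.*
2. *The bid $m_t\in[l,h]$ is revealed.*
3. *$A$ earns $\pi_t$ if $\pi_t\le m_t$, and nothing otherwise.*

*The sum of these earnings is denoted by $G_{A,T}$.*

The benchmark OPT is the profit of the best single price in hindsight. Blum, Kumar, Rudra, and Wu [2] treat finitely many prices as experts and earn a constant fraction of OPT, less an additive $O(h\log\log(h/l))$. Blum and Hartline [3] reduce the additive term to $O(h)$. Bubeck, Devanur, Huang, and Niazadeh [4] make it scale with the best price, up to logarithmic factors.

Harada, Takimoto, and Maruoka [7] use Vovk's Aggregating Strategy [9] to obtain the Aggregating Algorithm for Auction (AAA). It has a parameter $\alpha>1$ and a set $B$ of $N$ price levels, the lowest being $l$. Their main theorem [7, Theorem 3] determines its performance constant:

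$$c(\alpha,B)=\frac{l\ln\alpha}{D(\boldsymbol r\|\boldsymbol s)+l\ln\alpha},$$

where $\boldsymbol r$ and $\boldsymbol s$ are explicit probability vectors. For geometric price levels with ratio $\rho$, this gives

$$E[G_{\mathrm{AAA},T}]\ge c(\alpha,B)\left(\frac{\mathrm{OPT}}{\rho}-\frac{\ln N}{\ln\alpha}\right).$$

Their proof, the only earlier one we know, solves a max–min problem by contradiction and then optimizes over the experts' weights with a Lagrange multiplier.

In this paper we settle both optimization problems with one lemma. It shows that the achievable reward vectors are exactly the nonnegative monotone vectors with a prescribed mean under $\boldsymbol r$. It describes the exponential mixtures of the experts in the same way under $\boldsymbol s$. The best prediction is then obtained by rescaling, and the worst mixture is proportional to $r_k/s_k$.

The theorem, the algorithm, and the vectors $\boldsymbol r,\boldsymbol s$ are due to [7]. We also use two classical ideas: the equal-revenue distribution, familiar from auction lower bounds [6], and Kelly's proportional betting [8] (see [5, Chapter 6]). Our contribution is the proof that combines them. It uses no cited result as a black box.

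## 2 Prediction Games and the Aggregating Strategy

We recall Vovk's method [9], in the reward form used in [7]. A game consists of a prediction space $\Gamma$, an outcome space $\Omega$, and a reward function $\lambda:\Omega\times\Gamma\to[0,\infty)$. In round $t$, experts $i=1,\dots,N$ announce $x_{i,t}\in\Gamma$, the learner chooses $\gamma_t\in\Gamma$, and an outcome $\omega_t$ occurs. Let $R_{i,t}$ and $R_{\mathrm{AA},t}$ be the total rewards of expert $i$ and of the learner after $t$ rounds.

The Aggregating Algorithm (AA) takes $\alpha>1$ and a probability vector $(v_{i,1})_i$. In round $t$ it forms the probability vector $v_{i,t}\propto v_{i,1}\alpha^{R_{i,t-1}}$. With these weights and the experts' current predictions, it plays a $\gamma$ attaining the supremum in

$$c(\alpha)=\inf_{\boldsymbol v,\boldsymbol x}\ \sup_{\gamma\in\Gamma}\ \inf_{\omega\in\Omega}\ \frac{\lambda(\omega,\gamma)}{\log_\alpha\sum_i v_i\alpha^{\lambda(\omega,x_i)}}. \tag{1}$$

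The outer infimum is over probability vectors $\boldsymbol v$ and expert predictions $\boldsymbol x$. A ratio with denominator zero imposes no constraint and is read as $+\infty$. We assume that the supremum is finite and attained, as Theorem 2 will show for the auction.

**Theorem 1 ([9]).** *On every sequence of outcomes,*

$$R_{\mathrm{AA},T}\ge c(\alpha)\log_\alpha\sum_i v_{i,1}\alpha^{R_{i,T}}\ge c(\alpha)\max_i\left(R_{i,T}-\frac{\ln(1/v_{i,1})}{\ln\alpha}\right).$$

*Proof.* Put $W_t=\sum_i v_{i,1}\alpha^{R_{i,t}}$, so that $W_0=1$ and $W_t/W_{t-1}=\sum_i v_{i,t}\alpha^{\lambda(\omega_t,x_{i,t})}$. By (1), the reward in round $t$ is at least $c(\alpha)\log_\alpha(W_t/W_{t-1})$. Sum over $t$, and then keep a single term of $W_T$. □

## 3 The Auction Game

Fix any price levels $B=\{b_1,\dots,b_N\}$ with $b_1>\dots>b_N=l>0$. Put $b_0=\infty$, with $1/\infty=0$. A prediction is a distribution on the levels, so $\Gamma$ is the probability simplex in $\mathbb R^N$. The outcome is $k\in\{1,\dots,N\}$ when the bid lies in $[b_k,b_{k-1})$. The reward is the expected profit

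$$\lambda(k,\boldsymbol p)=\sum_{i\ge k}b_ip_i .$$

Expert $i$ always predicts the unit vector $\boldsymbol e_i$. The AAA is the AA for this game, and $c(\alpha,B)$ is its constant (1).

We call $(\lambda(k,\boldsymbol p))_k$ the *reward vector* of $\boldsymbol p\in\Gamma$. The *mixture* of $\boldsymbol v\in\Gamma$ is the vector $\boldsymbol z$ given by

$$z_k=\sum_i v_i\alpha^{\lambda(k,\boldsymbol e_i)}=1+\sum_{i\ge k}(\alpha^{b_i}-1)v_i .$$

The denominators in (1) are thus $\log_\alpha z_k$. (Allowing arbitrary expert predictions $x_i\in\Gamma$ would not change the constant. By convexity, $\sum_i v_i\alpha^{\lambda(k,x_i)}$ is at most the $k$th entry of the mixture of $\sum_i v_ix_i$.)

Reward vectors and mixtures are both built from weighted tail sums, so one lemma describes both.

**Lemma 1.** *Let $\infty=w_0>w_1>\dots>w_N>0$ and $\mu_k=w_N(1/w_k-1/w_{k-1})$. Then $\boldsymbol\mu$ is a positive probability vector. A vector $\boldsymbol y$ has the form $y_k=\sum_{i\ge k}w_ip_i$ with $\boldsymbol p\in\Gamma$ if and only if*

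$$y_1\ge\dots\ge y_N\ge0\quad\text{and}\quad\boldsymbol\mu\cdot\boldsymbol y=w_N .$$

*Proof.* The $\mu_k$ are positive and $\sum_{k\le i}\mu_k=w_N/w_i$, which is $1$ for $i=N$. Every $\boldsymbol y$ has the stated form for exactly one real vector $\boldsymbol p$, namely $p_i=(y_i-y_{i+1})/w_i$ with $y_{N+1}=0$. The first condition says that $\boldsymbol p\ge0$. The second says that $\sum_ip_i=1$, because

$$\boldsymbol\mu\cdot\boldsymbol y=\sum_i w_ip_i\sum_{k\le i}\mu_k=w_N\sum_ip_i .\qquad\square$$

The vector $\boldsymbol\mu$ is the equal-revenue distribution: if the bid is $w_k$ with probability $\mu_k$, every price $w_i$ earns $w_N$ on average. The choices $w_i=b_i$ and $w_i=\alpha^{b_i}-1$ give, respectively,

$$r_k=l\left(\frac1{b_k}-\frac1{b_{k-1}}\right),\qquad s_k=(\alpha^l-1)\left(\frac1{\alpha^{b_k}-1}-\frac1{\alpha^{b_{k-1}}-1}\right). \tag{2}$$

With $y_k=z_k-1$ in the second case, the lemma reads

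$$\boldsymbol y\text{ is a reward vector}\iff y_1\ge\dots\ge y_N\ge0\ \text{ and }\ \boldsymbol r\cdot\boldsymbol y=l, \tag{3}$$

$$\boldsymbol z\text{ is a mixture}\iff z_1\ge\dots\ge z_N\ge1\ \text{ and }\ \boldsymbol s\cdot\boldsymbol z=\alpha^l. \tag{4}$$

## 4 The Prediction of the AAA

By (3), the AAA only has to rescale the vector of denominators.

**Theorem 2 ([7]).** *Let $\boldsymbol z$ be a mixture, and put $d_k=\log_\alpha z_k$ and $d_{N+1}=0$. Then*

$$\max_{\boldsymbol p\in\Gamma}\ \min_{1\le k\le N}\frac{\lambda(k,\boldsymbol p)}{d_k}=\frac{l}{\boldsymbol r\cdot\boldsymbol d},$$

*and the maximum is attained at $p_i\propto(d_i-d_{i+1})/b_i$.*

*Proof.* The vector $\boldsymbol d$ is nonincreasing, nonnegative, and nonzero. By (3), $l\boldsymbol d/(\boldsymbol r\cdot\boldsymbol d)$ is the reward vector of some prediction. This prediction attains the stated value, and taking differences gives $p_i\propto(d_i-d_{i+1})/b_i$. Conversely, if $\lambda(k,\boldsymbol p)\ge\kappa d_k$ for all $k$, then averaging under $\boldsymbol r$ gives $l\ge\kappa\,\boldsymbol r\cdot\boldsymbol d$. □

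## 5 The Performance Constant of the AAA

We now use (4) to find the worst mixture, which proves the main theorem.

**Theorem 3 ([7]).** *For every $\alpha>1$ and all price levels $b_1>\dots>b_N=l>0$,*

$$c(\alpha,B)=\frac{l\ln\alpha}{D(\boldsymbol r\|\boldsymbol s)+l\ln\alpha},$$

*where $\boldsymbol r,\boldsymbol s$ are given by (2) and $D(\boldsymbol r\|\boldsymbol s)=\sum_kr_k\ln(r_k/s_k)$.*

*Proof.* Write $\eta=\ln\alpha$. By Theorem 2, it suffices to show that the maximum of $\sum_kr_k\ln z_k$ over all mixtures is $D(\boldsymbol r\|\boldsymbol s)+\eta l$. This is its value at

$$z_k^*=\alpha^l\,r_k/s_k .$$

No mixture $\boldsymbol z$ gives more, since $\ln u\le u-1$ and (4) imply

$$\sum_kr_k\ln\frac{z_k}{z_k^*}\le\sum_kr_k\frac{z_k}{z^*_k}-1=\frac{\boldsymbol s\cdot\boldsymbol z}{\alpha^l}-1=0. \tag{5}$$

It remains to check that $\boldsymbol z^*$ satisfies the conditions in (4). Clearly $\boldsymbol s\cdot\boldsymbol z^*=\alpha^l$. For the ordering, write the differences in (2) as integrals:

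$$r_k=\int_{b_k}^{b_{k-1}}\frac{l}{x^2}\,dx,\qquad \alpha^{-l}s_k=\int_{b_k}^{b_{k-1}}\frac{\eta(1-e^{-\eta l})}{4\sinh^2(\eta x/2)}\,dx .$$

Their quotient $z_k^*$ is therefore a weighted average, over $[b_k,b_{k-1})$, of the quotient of the integrands,

$$\frac{\eta l}{1-e^{-\eta l}}\left(\frac{\sinh(\eta x/2)}{\eta x/2}\right)^2 .$$

This function of $x>0$ is increasing and exceeds $1$, because $\eta l>1-e^{-\eta l}$ and $(\sinh u)/u=1+u^2/3!+u^4/5!+\cdots$. The intervals move left as $k$ grows, so $z_1^*>\dots>z_N^*>1$. □

The profit guarantee follows.

**Corollary 1 ([7]).** *For every initial weight vector and every sequence of bids in $[l,h]$,*

$$E[G_{\mathrm{AAA},T}]\ge\frac{l\ln\alpha}{D(\boldsymbol r\|\boldsymbol s)+l\ln\alpha}\,\log_\alpha\sum_iv_{i,1}\alpha^{R_{i,T}},$$

*where $R_{i,T}$ is the profit of the fixed price $b_i$. In particular, let $\rho>1$, $N=\lfloor\log_\rho(h/l)\rfloor+1$, $b_i=l\rho^{N-i}$, and $v_{i,1}=1/N$. Then*

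$$E[G_{\mathrm{AAA},T}]\ge c(\alpha,B)\left(\frac{\mathrm{OPT}}\rho-\frac{\ln N}{\ln\alpha}\right).$$

*Proof.* The expected profit equals $R_{\mathrm{AA},T}$, so Theorems 1 and 3 give the first bound. Rounding an optimal price in $[l,h]$ down to a geometric level loses no buyer and reduces the price by a factor of at most $\rho$. Hence $\max_iR_{i,T}\ge\mathrm{OPT}/\rho$, which gives the second bound. □

## 6 Comparison of the Proofs

The proof in [7] works with the weights $\boldsymbol v$, and its objective couples them through nested sums. We work with the mixture $\boldsymbol z$. The objective then separates, and the normalization of $\boldsymbol v$ becomes the budget constraint $\boldsymbol s\cdot\boldsymbol z=\alpha^l$. This is Kelly's horse race, and (5) is the usual proof that proportional betting is optimal.

| Step | Proof in [7] | Present proof |
|---|---|---|
| Optimal prediction | Contradiction with $N$ slack variables | One average under $\boldsymbol r$ |
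| Worst weights | Relaxation, concavity, and a Lagrange system of $N+1$ equations, whose solution is stated | Inequality (5) |
| Feasibility | A three-point inequality for a quotient of differences, stated without proof | Proved from the series of $(\sinh u)/u$ |
| Value of the constant | Substitution of the solution, left to the reader | Immediate from $z_k^*=\alpha^lr_k/s_k$ |

The worst weights found in [7] are never needed here. They can still be read off from Lemma 1 as $v_i^*=(z_i^*-z_{i+1}^*)/(\alpha^{b_i}-1)$, with $z_{N+1}^*=1$.

The one remaining calculation is the ordering of $\boldsymbol z^*$, and the theorem itself forces that ordering. The mixtures form a compact set and (5) is strict unless $\boldsymbol z=\boldsymbol z^*$. So the formula for $c(\alpha,B)$ can hold only if $z_1^*\ge\dots\ge z_N^*\ge1$.
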